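# A SHORT CONVERGENCE PROOF, WITH CORRECTED HYPOTHESES, FOR A SYSTEM OF REGULARIZED NONCONVEX VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salahuddin stated an existence and convergence theorem for a perturbed projection algorithm applied to a cyclic system of set-valued variational inequalities on a prox-regular set. We show that the theorem is false as printed, even on the real line, and prove a corrected version by one telescoping inequality. The corrected version assumes a contraction condition and a condition on the step sizes and errors, which holds for constant positive steps with the original errors. For nonconvex sets it also assumes that the iterates eventually stay close to the set. Examples show that none of these assumptions can be omitted.

*Mathematics Subject Classification:* 49J40, 47J25.

*Key words and phrases:* regularized nonconvex variational inequalities, uniformly prox-regular sets, relaxed cocoercive mappings, mixed errors, strong convergence.

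## 1. Introduction

Projection methods for variational inequalities extend from convex sets to uniformly prox-regular sets because the projection is Lipschitz continuous near such a set (see [6, 9]). Balooee, Cho and Kang [2] studied a perturbed projection algorithm with mixed errors for a set-valued system in this setting; see also [11]. Salahuddin [10, Theorem 4.4] stated a result of this kind for a cyclic system of $N$ inequalities. Errors in other papers on such systems have been pointed out in [1, 3].

Theorem 4.4 of [10] cannot be proved as printed, since its hypotheses allow systems with no solution (Example 4.4). We therefore prove a corrected statement, Theorem 4.2. It keeps the system, the algorithm and the classes of mappings. It replaces the numerical conditions by a valid contraction condition, and it states the assumptions on the step sizes and on the distance to the set that [10] uses tacitly. It applies whenever the steps of the original argument are justified (Remark 4.3).

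The argument of [10] unrolls a recursion for successive differences, estimates double sums of errors, and identifies the limit through two equivalence lemmas. Here a single inequality for the residual shows that the path of the iterates has finite length. The variational inequalities then follow from the definition of prox-regularity. No lemma of [10] and no fixed point theorem is used.

The ingredients are classical. The projection estimate, which we reprove, is that of [6, 9]. The splitting in Step 1 follows [10], and the selections are handled as by Nadler [8]. Tracking the residual is standard for Krasnosel'skii–Mann iterations (see [7], and [4] for inexact ones). Bounding each step by the decrease of a nonnegative quantity is the idea behind Caristi's theorem [5].

## 2. Preliminaries

Let $H\ne\{0\}$ be a real Hilbert space. Let $CB(H)$ be the family of its nonempty closed bounded subsets, with Hausdorff metric $D$. For a nonempty closed set $K\subset H$, put
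$$d_K(q)=\inf_{z\in K}\|q-z\|,\qquad P_K(q)=\{p\in K:\|q-p\|=d_K(q)\}.$$
The *proximal normals* to $K$ at $p$ are the nonnegative multiples of the vectors $q-p$ with $p\in P_K(q)$.

**Definition 2.1.** Let $r\in(0,\infty]$. The set $K$ is *uniformly $r$-prox-regular* if $\langle\nu,z-p\rangle\le\frac1{2r}\|z-p\|^2$ for all $p,z\in K$ and all unit proximal normals $\nu$ at $p$. Equivalently,
$$\langle q-p,z-p\rangle\le\frac{d_K(q)}{2r}\|z-p\|^2\qquad(q\in H,\ p\in P_K(q),\ z\in K).\tag{2.1}$$

If $K$ is convex, then $P_K(q)$ is always a single point, and (2.1) holds with right-hand side $0$.

**Definition 2.2.** A mapping $h:H\to H$ is *$\beta$-strongly monotone* if
$$\langle h(x)-h(x'),x-x'\rangle\ge\beta\|x-x'\|^2\qquad(x,x'\in H).$$
It is *inversely $\gamma$-strongly monotone* if the same inner product is always at least $\gamma\|h(x)-h(x')\|^2$.

**Definition 2.3.** Let $Q:H\times H\to H$ and $T:H\times H\to CB(H)$. Each inequality below is required for all values of its variables.

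(a) $Q$ is *$(\zeta,\varrho)$-Lipschitz* if $\|Q(u,v)-Q(u',v')\|\le\zeta\|u-u'\|+\varrho\|v-v'\|$.

(b) $T$ is *$\xi$-$D$-Lipschitz in the first variable* if $D(T(x,y),T(x',y'))\le\xi\|x-x'\|$.

(c) $Q$ is *$(\kappa,\lambda)$-relaxed cocoercive with respect to $T$* if, for $u\in T(x,y)$, $u'\in T(x',y')$ and $v\in H$,
$$\langle Q(u,v)-Q(u',v),x-x'\rangle\ge-\kappa\|Q(u,v)-Q(u',v)\|^2+\lambda\|x-x'\|^2.$$

Part (b) is [10, Definition 2.9]. It forces $T$ to be independent of its second variable (compare [3]). In (c) the second argument of $Q$ is arbitrary, which is how the notion is used in [10, (4.19)].

## 3. System of Generalized Nonlinear Regularized Nonconvex Variational Inequalities

From now on $K$ is nonempty, closed and uniformly $r$-prox-regular, and the index $i\in\{1,\dots,N\}$ is read modulo $N$. We are given mappings $T_i,F_i:H\times H\to CB(H)$, $Q_i:H\times H\to H$ and $g_i,h_i:H\to H$, and constants $\eta_i>0$.

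The problem is to find $x_i\in H$, $u_i\in T_i(x_{i+1},x_i)$ and $v_i\in F_i(x_{i+1},x_i)$ such that $h_i(x_i)\in K$ and
$$\langle\eta_iQ_i(u_i,v_i)+h_i(x_i)-g_i(x_{i+1}),\,z-h_i(x_i)\rangle+\frac1{2r}\|z-h_i(x_i)\|^2\ge0\tag{3.1}$$
for all $z\in K$ and all $i$. In [10] it is assumed that $K\subset g_i(H)$, and the test point $z$ is written as $g_i(x)$.

The associated projection system, with the same conditions on $u_i$ and $v_i$, is
$$h_i(x_i)\in P_K(q_i),\qquad q_i=g_i(x_{i+1})-\eta_iQ_i(u_i,v_i).\tag{3.2}$$

**Remark 3.1.** Put $q=q_i$ and $p=h_i(x_i)$ in (2.1). This shows that a solution of (3.2) solves (3.1) if $d_K(q_i)\le1$ for all $i$, or if $K$ is convex.

## 4. Main results

For any sequence, write $\Delta a^n=a^{n+1}-a^n$. A vector without the index $i$ denotes an $N$-tuple, and $H^N$ carries the norm $\|a\|=\sum_i\|a_i\|$. Put $s_n=1+\frac1{n+1}$. The following is [10, Algorithm 4.3], with the errors $r_i^n$ renamed $f_i^n$.

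**Algorithm 4.1.** Take $q^0\in H^N$, step sizes $\alpha_n\in[0,1]$, and errors $e^n,f^n\in H^N$ with
$$e^n\to0,\quad f^n\to0,\quad\sum_n\|\Delta e^n\|<\infty,\quad\sum_n\|\Delta f^n\|<\infty.\tag{4.1}$$
For $n\ge0$, choose $x_i^n$ with $h_i(x_i^n)\in P_K(q_i^n)$. Choose $u_i^n\in T_i^n:=T_i(x_{i+1}^n,x_i^n)$ and $v_i^n\in F_i^n:=F_i(x_{i+1}^n,x_i^n)$, with successive choices satisfying
$$\|\Delta u_i^n\|\le s_nD(T_i^n,T_i^{n+1}),\qquad\|\Delta v_i^n\|\le s_nD(F_i^n,F_i^{n+1}).\tag{4.2}$$
Put $w_i^n=g_i(x_{i+1}^n)-\eta_iQ_i(u_i^n,v_i^n)$ and
$$q^{n+1}=(1-\alpha_n)q^n+\alpha_n(w^n+e^n)+f^n.\tag{4.3}$$

The choices in (4.2) are possible because $s_n>1$. Thus, if the $h_i$ are onto as in [10], the algorithm runs as long as the projections exist. For convex $K$ they always do.

**Theorem 4.2.** *Suppose that, for each $i$,*

1. *$Q_i$ is $(\zeta_i,\varrho_i)$-Lipschitz;*
2. *$T_i$ is $\xi_i$-$D$-Lipschitz in the first variable;*
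3. *$F_i$ is $\rho_i$-$D$-Lipschitz in the first variable;*
4. *$Q_i$ is $(\kappa_i,\lambda_i)$-relaxed cocoercive with respect to $T_i$;*
5. *$h_i$ is continuous and $\beta_i$-strongly monotone;*
6. *$g_i-t_iI$ is $\vartheta_i$-Lipschitz.*

*Here $t_i,\vartheta_i\ge0$ and the other constants are positive. Put*
$$L_i=\vartheta_i+\sqrt{t_i^2-2t_i\eta_i(\lambda_i-\kappa_i\zeta_i^2\xi_i^2)+\eta_i^2\zeta_i^2\xi_i^2}+\eta_i\varrho_i\rho_i .$$
*Let $(q^n,x^n,u^n,v^n)_{n\ge0}$ be generated by Algorithm 4.1, let $0<r'<r$, and assume:*

- **(A)** *$L_i<(1-r'/r)\beta_{i+1}$ for all $i$;*
- **(B)** *$d_K(q_i^n)\le r'$ for all $i$ and all large $n$;*
- **(C)** *either $\alpha_n\equiv\alpha>0$, or $\sum\alpha_n=\infty$ and $\sum\|f^n\|<\infty$.*

*Then $(q^n,x^n,u^n,v^n)$ converges strongly to a solution $(q^*,x^*,u^*,v^*)$ of (3.2). If $d_K(q_i^*)\le1$ for all $i$, in particular if $r'\le1$, then $(x^*,u^*,v^*)$ solves (3.1).*

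*If $K$ is convex, (A) and (B) may be replaced by the single condition $L_i<\beta_{i+1}$ for all $i$, and the limit always solves (3.1).*

The square root is real. Indeed, hypotheses 1, 2 and 4 and the Cauchy–Schwarz inequality give $\lambda_i-\kappa_i\zeta_i^2\xi_i^2\le\zeta_i\xi_i$, so the radicand is at least $(t_i-\eta_i\zeta_i\xi_i)^2$.

*Proof.* If $\alpha_n\equiv\alpha$, replace $(e^n,f^n)$ by $(e^n+f^n/\alpha,\,0)$. This preserves (4.1) and (4.3), so we may assume the second alternative in (C). Put $c=r'/r$, or $c=0$ if $K$ is convex.

**Step 1: the increments contract.** Let $n$ be large and put $p_i^n=h_i(x_i^n)$. Apply (2.1) to $(q_i^n,p_i^n)$ with $z=p_i^{n+1}$, and to $(q_i^{n+1},p_i^{n+1})$ with $z=p_i^n$. Adding, and using (B) or convexity, gives
$$\|\Delta p_i^n\|^2-\langle\Delta q_i^n,\Delta p_i^n\rangle\le c\|\Delta p_i^n\|^2.$$
Together with the strong monotonicity of $h_i$, this yields
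$$(1-c)\beta_i\|\Delta x_i^n\|\le(1-c)\|\Delta p_i^n\|\le\|\Delta q_i^n\|.\tag{4.4}$$

Next put $y=\Delta x_{i+1}^n$ and
$$a=Q_i(u_i^{n+1},v_i^n)-Q_i(u_i^n,v_i^n),\qquad b=Q_i(u_i^{n+1},v_i^{n+1})-Q_i(u_i^{n+1},v_i^n).$$
By (4.2) and hypotheses 1–3, we have $\|a\|\le s_n\zeta_i\xi_i\|y\|$ and $\|b\|\le s_n\varrho_i\rho_i\|y\|$. By hypothesis 4,
$$\|t_iy-\eta_ia\|^2\le(t_i^2-2t_i\eta_i\lambda_i)\|y\|^2+(2t_i\eta_i\kappa_i+\eta_i^2)\|a\|^2.$$
Since $s_n\to1$, the decomposition
$$\Delta w_i^n=\big(g_i(x_{i+1}^{n+1})-g_i(x_{i+1}^n)-t_iy\big)+(t_iy-\eta_ia)-\eta_ib$$
gives $\|\Delta w_i^n\|\le(L_i+o(1))\|\Delta x_{i+1}^n\|$. Now use (4.4) and $L_i<(1-c)\beta_{i+1}$, and sum over $i$. We obtain $\theta\in(0,1)$ and $n_0$ such that
$$\|\Delta w^n\|\le\theta\|\Delta q^n\|\qquad(n\ge n_0).\tag{4.5}$$

**Step 2: the residual telescopes.** Let $R^n=w^n+e^n-q^n$. By (4.3),
$$\Delta q^n=\alpha_nR^n+f^n,\qquad R^{n+1}=(1-\alpha_n)R^n+\Delta w^n+\Delta e^n-f^n.$$
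The first identity and (4.5) give $\|\Delta w^n\|\le\theta\alpha_n\|R^n\|+\|f^n\|$. Taking norms in the second, we get
$$(1-\theta)\alpha_n\|R^n\|\le\|R^n\|-\|R^{n+1}\|+\|\Delta e^n\|+2\|f^n\|\qquad(n\ge n_0).\tag{4.6}$$
Summing over $n$ shows that $\sum\alpha_n\|R^n\|<\infty$. Hence $\sum\|\Delta q^n\|<\infty$.

**Step 3: the limit is a solution.** By (4.4), (4.2) and hypotheses 2 and 3, the increments of $x^n$, $u^n$ and $v^n$ are summable too. So $(q^n,x^n,u^n,v^n)$ has a strong limit $(q^*,x^*,u^*,v^*)$.

By continuity of $g_i$ and $Q_i$, the sequence $R^n$ converges. Its limit is $0$, because $\sum\alpha_n\|R^n\|<\infty$ and $\sum\alpha_n=\infty$. Thus
$$q_i^*=g_i(x_{i+1}^*)-\eta_iQ_i(u_i^*,v_i^*).$$
Since $K$ is closed, passing to the limit in $\|q_i^n-h_i(x_i^n)\|=d_K(q_i^n)$ gives $h_i(x_i^*)\in P_K(q_i^*)$. Finally,
$$\operatorname{dist}\big(u_i^*,T_i(x_{i+1}^*,x_i^*)\big)\le\|u_i^*-u_i^n\|+\xi_i\|x_{i+1}^n-x_{i+1}^*\|\to0.$$
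So $u_i^*\in T_i(x_{i+1}^*,x_i^*)$, and likewise $v_i^*\in F_i(x_{i+1}^*,x_i^*)$. This proves (3.2), and Remark 3.1 gives the assertions about (3.1). ∎

**Remark 4.3 (comparison with [10]).** Hypotheses 1–4 are (i)–(iv) of [10, Theorem 4.4]. Hypothesis 5 is weaker than (v), which also requires $h_i$ to be $\sigma_i$-Lipschitz. Hypothesis (vi) there says that $g_i$ is inversely $\gamma_i$-strongly monotone and $\mu_i$-Lipschitz. It implies hypothesis 6 with $(t_i,\vartheta_i)=(0,\mu_i)$. Expanding the square shows that it also implies hypothesis 6 with $t_i=\vartheta_i=1/(2\gamma_i)$.

Put $\pi_i=\sqrt{1-2\beta_i+\sigma_i^2}$. The argument of [10] relies on five further properties, none of which follows from its stated hypotheses.

- In [10, (4.16)], hypothesis 6 is used with $t_i=1$ and $\vartheta_i=\sqrt{1+\mu_i^2(1-2\gamma_i)}$.
- With these values, and with the factor $\eta_i$ of [10, (4.15)] kept in front of $\varrho_i\rho_i$, the argument from [10, (4.24)] on needs $\pi_i<1$ and
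$$\Theta:=\max_i\frac{rL_i}{(r-r')(1-\pi_{i+1})}<1.$$
This implies (A), because $\sigma_i\ge\beta_i$ gives $1-\pi_i\le\beta_i$.
- In [10, (4.21)], the Lipschitz constant $r/(r-r')$ of the projection is applied to the iterates. This presupposes (B).
- In [10, (4.15) and (4.30)–(4.31)], $\alpha_n$ is treated as a positive constant. This is the first alternative in (C), which allows all errors satisfying (4.1).
- In the converse part of [10, Lemma 3.1], the inequality for unit normals is applied to $q_i-h_i(x_i)$. For a general nonconvex set this requires $d_K(q_i)\le1$.

Whenever these five properties hold, Theorem 4.2 gives the entire conclusion of [10, Theorem 4.4].

We finish by showing that the corrections are needed. With $M_i=r^2\mu_i^2-(r-r')^2(1-\pi_{i+1})^2$, the numerical conditions [10, (4.11)–(4.14)] are
$$\begin{gathered}\Big|\eta_i-\frac{\kappa_i}{\xi_i^2}\Big|<\frac{\sqrt{r^2\kappa_i^2-\xi_i^2M_i}}{r\xi_i^2},\qquad r\kappa_i>\xi_i\sqrt{M_i},\\ r\mu_i>(r-r')(1-\pi_{i+1}),\qquad2\pi_i<1+\sigma_i^2.\end{gathered}\tag{4.7}$$
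(The first inequality is only partly legible in the copy of [10] available to us. We have restored it with the help of the second, which says that its radicand is positive.)

Unless stated otherwise, the examples use $H=\mathbb R$, $N=3$, $r=1$, $r'=\frac14$, $\alpha_n\equiv1$, zero errors, and
$$g_i=h_i=I,\qquad T_i(x,y)=\{x\},\qquad Q_i(u,v)=u-v,\qquad\eta_i=1.$$
The hypotheses of [10] on these mappings hold with
$$\zeta_i=\varrho_i=\xi_i=\kappa_i=\beta_i=\sigma_i=\gamma_i=\mu_i=1,\qquad\lambda_i=2.$$
Then $\pi_i=0$, and (4.7) holds whenever $0<r'<r<\infty$. With $(t_i,\vartheta_i)=(1,0)$ we have $L_i=\rho_i$. Also $w_i^n=v_i^n$, and (3.1) becomes
$$(x_i-v_i)(z-x_i)+\frac1{2r}(z-x_i)^2\ge0\qquad(z\in K).\tag{4.8}$$

**Example 4.4 (the printed theorem is false).** Let $K=\mathbb R$ and $F_i(x,y)=\{x+1\}$, so that $\rho_i=1$. All hypotheses of [10, Theorem 4.4] hold. Divide (4.8) by $|z-x_i|$ and let $z\to x_i$ from each side. This gives $x_i=v_i=x_{i+1}+1$, and summing over $i$ gives $0=3$. So the system has no solution.

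Here (B) and (C) hold and $L_i=\beta_{i+1}=1$. Thus (A) cannot be omitted, and the inequality $L_i<\beta_{i+1}$ in the convex case must be strict.

**Example 4.5.** Each case below satisfies the hypotheses of [10, Theorem 4.4] and also has $\Theta<1$. The three coordinates of each iterate are equal, and we write only one.

(a) *Condition (B) cannot be omitted.* The set $K=\{-1,1\}$ is uniformly $1$-prox-regular. Let $F_i(x,y)=\{-x/2\}$. Then $L_i=\frac12$, so (A) and (C) hold. From $q^0=1$ the algorithm gives $x^n=(-1)^n$. Moreover, (4.8) with $z=-x_i$ says that $x_ix_{i+1}\le0$. This is impossible on a cycle of length three, so there is no solution.

(b) *The restriction $d_K(q_i^*)\le1$ cannot be omitted.* Let $K=\{-3,3\}$, $r=3$, $r'=\frac52$, $F_i\equiv\{1\}$ and $\rho_i=\frac1{10}$. The constant run $q^n=1$, $x^n=3$ satisfies (A), (B) and (C). But (4.8) with $z=-x_i$ says that $2x_i-12\ge0$, so (3.1) has no solution.

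(c) *Condition (C) cannot be replaced by $\inf\alpha_n>0$.* Let $K=\mathbb R$ and $F_i(x,y)=[\frac x2-3,\frac x2+3]$. Then $L_i=\frac12$, so (A) and (B) hold. Put $c_k=\frac1{k+1}$ and $b_k=\sin\big(\frac14\sum_{j<k}c_j\big)$, and take
$$\alpha_{2k}=1,\quad\alpha_{2k+1}=\tfrac12,\quad f^{2k}=f^{2k+1}=c_k,\quad v^{2k}=v^{2k+1}=b_k.$$
The errors satisfy (4.1). From $q^0=0$ we get
$$x^{2k+1}=b_k+c_k,\qquad x^{2k+2}=b_k+\tfrac32c_k.$$
The selections are admissible, since $|v^n-x^n/2|<3$, $\Delta v^{2k}=0$ and $|\Delta v^{2k+1}|\le c_k/4=\frac12|\Delta x^{2k+1}|$. As $c_k\to0$ and $\sum c_k=\infty$, every point of $[-1,1]$ is a cluster point of $(x^n)$.

(d) *The value of $\vartheta_i$ in [10] is not always admissible.* Let $K=\mathbb R$ and $F_i(x,y)=\{-x/2\}$. Let $g_i$ be continuous and piecewise linear, with $g_i(0)=0$, slope $\frac12$ on $[-1,1]$ and slope $1$ elsewhere. We can still take $\gamma_i=\mu_i=1$, so the formulas of [10] give $\vartheta_i=0$ and $\Theta=\frac23$. However, $g_i-I$ is not constant, and from $q^0=1$ the algorithm gives $x^n=(-1)^n$.
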